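\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}{Definition}[section]

\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\mm}{\mathfrak{m}}

\begin{document}

\title{\bf Extreme Bandits without Independence}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent
We study the bandit problem in which only the largest collected reward counts, and we replace the usual i.i.d.\ rewards by a stationary, strongly mixing process. We give a distribution-free anytime algorithm and a matching lower bound. Together they determine exactly which rates of extremal regret are attainable, in terms of the tail of the best arm and the mixing rate. With exponential-like tails, the regret can be made to vanish if and only if the mixing rate is $o(1/\log n)$. With polynomial-like tails of index $\lambda$ and mixing rate $n^{-a}$, it can be made to vanish if and only if $a(\lambda-1)>1$. The relative regret has different thresholds, namely $o(\log\log n/\log n)$ and $a(a+1)(\lambda-1)>1$. Under any polynomial mixing rate, the running maximum of the algorithm is almost surely at least that of the best arm from some time on.
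\end{abstract}

\section{Introduction}

In a multi-armed bandit, a learner repeatedly selects one of $K$ sources and sees the reward of that source alone. The \textit{extreme bandit}, or max $K$-armed bandit \citep{CS05,CV14}, scores the learner by the largest reward collected. No policy can match the best single arm for all reward distributions \citep{NLB16}, so it is customary to assume that one arm is best over all long horizons. The existing guarantees also assume that successive rewards are independent. This paper determines how far the second assumption can be relaxed.

\medskip\noindent
\textbf{Applications}: Extreme bandits have been proposed for anomaly detection and for monitoring in telecommunications, epidemiology and finance \citep{CV14,BLS21,BRK22}. In these problems an arm is a time series that evolves whether or not it is watched. Large values arrive in clusters, quiet periods can be long, and different arms react to common causes.

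\medskip\noindent
\textbf{Related Work}: \textit{Parametric algorithms} model the rewards by extreme value laws \citep{CS05,SS06}, and \textit{semi-parametric algorithms} by second order Pareto laws \citep{CV14,ACGS17}. Our starting point is the \textit{distribution-free} Max-Median algorithm of \citet{BLS21}. Their Theorems 4.2--4.4 state that its regret vanishes in the strong (additive) sense for exponential-like arms and in the weak (relative) sense for polynomial-like arms. For the strong sense in the latter case, they require a second order condition and an exploration rate tuned to the tail index.

The most general guarantees we know are those of \citet{BRK22}, who assume that one tail dominates the others. Their QoMax-ETC has strongly vanishing regret under a growth condition on the expected maximum, but it needs the horizon. Their anytime QoMax-SDA is shown to have strongly vanishing regret for exponential tails and weakly vanishing regret for polynomial tails. All of these results concern i.i.d.\ rewards.

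Bandits with mixing rewards have been studied for the sum of the rewards \citep{AR14,GK19,ZBC19}. These papers work with bounded rewards and uniform notions of mixing, and they do not treat the maximum.

\medskip\noindent
\textbf{Main Contributions}: We extend the vanishing regret theorems of \citet{BLS21} to dependent rewards, up to the exact point at which every policy fails. Our algorithm, Block-Max, does not need the horizon and assumes no shape for the tails. Its regret vanishes in the strong sense whenever the best arm has a moment of order $p>1$ and the strong mixing coefficients are $O(n^{-a})$ with $a(p-1)>1$ (Corollary~\ref{cor:moment}). Our main result, Theorem~\ref{thm:main}, characterizes all attainable regret rates for a given tail and a given mixing rate $\psi$. In particular, it yields the following necessary and sufficient conditions for the existence of a policy with vanishing regret.

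\begin{center}
\begin{tabular}{lll}
\toprule
Tail of the best arm & Weak sense & Strong sense\\
\midrule
Exponential-like & $\psi(n)=o(\log\log n/\log n)$ & $\psi(n)=o(1/\log n)$\\
Gaussian & $\psi(n)=o(\sqrt{\log\log n/\log n})$ & $\psi(n)=o(1/\sqrt{\log n})$\\
Polynomial-like of index $\lambda$, with $\psi(n)=n^{-a}$ & $a(a+1)(\lambda-1)>1$ & $a(\lambda-1)>1$\\
\bottomrule
\end{tabular}
\end{center}

\noindent
We also show that, under polynomial mixing, the realized shortfall of Block-Max is eventually zero with probability one (Theorem~\ref{thm:as}). In the special case of i.i.d.\ arms, we obtain strongly vanishing regret with no second order condition, no tuning and no knowledge of the horizon (Corollary~\ref{cor:iid}).

\section{Extreme Bandit Setting}

The arms are indexed by $\cK=\{1,\dots,K\}$, with $K\ge2$. A \textit{model} is a strictly stationary sequence of vectors $\mathbf X_t=(X_t^{(1)},\dots,X_t^{(K)})$, $t\ge1$, whose entries are nonnegative and have finite means. (Corollary~\ref{cor:iid} also allows negative rewards.) The arms may depend on each other. A policy chooses the arm $I_t$ as a function of the rewards it has seen before time $t$ and of a random seed independent of the model. It then sees $X_t^{(I_t)}$. In our lower bounds the policy may also depend on the horizon $T$. Write
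\[
\cM_T=\max_{t\le T}X_t^{(I_t)},\qquad M_T^{(k)}=\max_{t\le T}X_t^{(k)},\qquad \mu_k(T)=\E M_T^{(k)}.
\]
We call $i^*$ the \textit{best arm} if there is $n_0$ such that
\begin{equation}\label{eq:best}
\mu_{i^*}(n)>\mu_k(n)\qquad\text{for all }k\ne i^*\text{ and }n\ge n_0.
\end{equation}
We abbreviate its quantities to $X_t^*$, $M_T^*$ and $\mu_*$. Condition \eqref{eq:best} is weaker than the standing assumption $\liminf_n\mu_{i^*}(n)/\mu_k(n)>1$ of \citet{BLS21}.

\medskip\noindent
\textbf{Vanishing Extremal Regret.} The regret of a policy is
\begin{equation}\label{eq:regret}
R_T=\bigl(\mu_*(T)-\E\cM_T\bigr)^+\ \le\ \E(M_T^*-\cM_T)^+=\int_0^\infty\Prob(\cM_T\le x<M_T^*)\,dx.
\end{equation}
It vanishes in the \textit{weak} sense if $R_T/\mu_*(T)\to0$, and in the \textit{strong} sense if $R_T\to0$. We take a positive part because, under dependence, a policy may outperform every single arm. Our upper bounds hold for the integral in \eqref{eq:regret}, and our lower bounds hold for $R_T$.

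\medskip\noindent
\textbf{Dependence.} The strong mixing coefficients of a model are
\[
\alpha(n)=\sup_{t\ge1}\ \sup\bigl\{|\Prob(A\cap B)-\Prob(A)\Prob(B)|:\ A\in\sigma(\mathbf X_s,s\le t),\ B\in\sigma(\mathbf X_s,s\ge t+n)\bigr\}.
\]

\begin{definition}[Mixing rate]
A mixing rate is a continuous, strictly decreasing function $\psi:[1,\infty)\to(0,1]$ with $\psi(1)=1$ that tends to $0$ and is regularly varying with some index $-a$, $0\le a<\infty$. A model is $\psi$-admissible if it has a best arm, $\E(X_1^*)^p<\infty$ for some $p>1$, and $\alpha(n)=O(\psi(n))$.
\end{definition}

The case $a=0$ includes logarithmic rates. For $u\in(0,1]$, let $\ell(u)\ge1$ be the unique solution of $\psi(\ell)=u\ell$, and put
\begin{equation}\label{eq:phi}
\phi(u)=u\,\ell(u)=\psi(\ell(u)),\qquad \phi(0)=0,\qquad \kappa=\frac a{1+a}.
\end{equation}
For example, $\psi(n)=n^{-a}$ gives $\phi(u)=u^\kappa$.

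Throughout, $C$ and $c$ are positive constants that may change from line to line. They may depend on $K$, on the model and on the functions $\psi,\omega,F$, but not on time, horizon or reward level. We write $\asymp$ when a ratio stays bounded away from $0$ and $\infty$ for large $T$.

\section{Block-Max Algorithm for Extreme Bandits}

The algorithm has one input, a \textit{slack function}. This is any nondecreasing $\omega:[1,\infty)\to[2,\infty)$ with $\omega(t)\to\infty$ and $\omega(t)\le2+\log_2t$. It may grow as slowly as we wish.

\begin{algorithm}[h!]
\caption{Block-Max with slack function $\omega$}\label{alg}
\begin{algorithmic}[1]
\State \textbf{Initialize}: make arm $1$ the leader and pull it at time $1$.
\For{$j=0,1,2,\dots$}\Comment{epoch $j$ consists of the times $2^j<t\le2^{j+1}$}
\State Let $w=w_j$ be the largest of $1,2,4,\dots$ with $2^{w^2}\le\omega(2^j)$, and let $B_j=((j+1)w2^w)^2$.
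\If{$KB_jw>2^j$}
\State Pull the leader throughout the epoch.
\Else
\State Cut the epoch into consecutive blocks of length $w$.
\State Draw $K$ disjoint sets $\mathcal B_1,\dots,\mathcal B_K$ of $B_j$ blocks each, uniformly at random.
\State Pull arm $k$ during the blocks in $\mathcal B_k$ (the \textit{probes}), and the leader at all other times.
\State For $k\in\cK$ and $1\le n\le w$, compute
\[
W_{k,j}(n)=\frac1{B_j}\sum_{(s,s+w]\in\mathcal B_k}\min\Bigl\{2^w,\ \max_{s<t\le s+n}X_t^{(k)}\Bigr\}.
\]
\State Say that arm $i$ \textit{wins at length $n$} if $W_{i,j}(n)>W_{k,j}(n)+5/w$ for all $k\ne i$.
\State If some length has a winner, make the winner at the largest such length the leader.
\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\noindent
\textit{Discussion of Algorithm~\ref{alg}}: Under dependence, the marginal distributions do not identify the best arm. Let $U_t,V_t$ be independent variables with distribution functions $\exp(-x^{-\lambda})$ and $\exp(-\frac32x^{-\lambda})$, where $\lambda>1$. Put $X_t^{(1)}=\max(U_{t-1},U_t)$ and $X_t^{(2)}=V_t$. Every quantile of arm $1$ exceeds that of arm $2$. Yet $\mu_2(n)/\mu_1(n)=(3n/(2n+2))^{1/\lambda}$, so arm $2$ is best. This is the clustering effect measured by the extremal index \citep{Lea83}. It is the reason for probing with blocks of consecutive pulls.

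\medskip\noindent
\textit{Randomization}: The probe times are independent of the rewards. Since $KB_jw_j\le C(j+1)^22^{w_j^2}\le C(j+2)^3$, all but finitely many epochs contain probes, and
\begin{equation}\label{eq:probe}
\Prob(t\text{ is a probe time})\le C\log^3(t+1)/t.
\end{equation}

\noindent
\textit{Index}: The index $W_{k,j}(n)$ estimates $\mu_k(n)$. Comparing arms through maxima of equally large groups of rewards follows \citet{SS06}, \citet{BLS21} and \citet{BRK22}. Truncated means were used for heavy-tailed bandits by \citet{BCL13}. The unknown $n_0$ in \eqref{eq:best} is handled by a slowly growing family of tests, in the spirit of \citet{DP94}.

\subsection{Index Consistency}

Let $L_s$ denote the leader at time $s$.

\begin{theorem}\label{thm:leader}
Run Algorithm~\ref{alg} on a $\psi$-admissible model. For all real $t\ge1$ and integers $T\ge1$,
\[
\Prob\bigl(L_s\ne i^*\text{ for some }t<s\le T\bigr)\le C\,\omega(T)\,\psi(t).
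\]
\end{theorem}

The bound covers all epochs between $t$ and $T$ without a factor for their number. This matters for exponential-like arms, where such a factor would move the threshold.

\subsection{Missed Extremes}

\begin{theorem}\label{thm:level}
Run Algorithm~\ref{alg} on a $\psi$-admissible model. For all $T\ge1$ and $x\ge0$, with $G=\Prob(M_T^*>x)$,
\[
\Prob(\cM_T\le x<M_T^*)\le C\,\omega(T)\min\{G,\ \phi(G/T)\}.
\]
\end{theorem}

The function $\phi$ balances two risks. The leader may still be wrong after time $t$, which has probability at most $C\omega(T)\psi(t)$. Or the best arm may exceed $x$ for the last time before $t$, which has probability at most $Gt/T$.

\begin{theorem}\label{thm:as}
Run Algorithm~\ref{alg} on a model that is $n^{-a}$-admissible for some $a>0$ and whose best arm has unbounded support. Then
\[
\Prob\bigl(\cM_T\ge M_T^*\text{ for all sufficiently large }T\bigr)=1.
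\]
\end{theorem}

Thus the algorithm collects all but finitely many records of the best arm.

\section{A Tale of Two Thresholds}

We now fix the tail of the best arm and ask how much dependence any policy can tolerate.

\begin{definition}[Regular tail]
Let $\bar F:[0,\infty)\to(0,1]$ be a continuous, strictly decreasing survival function with $\bar F(0)=1$, and let $Q$ be its inverse. We call $F$ regular if
\begin{align}
&\int_0^uQ(v)\,dv\le CuQ(u)&&\text{for all }0<u\le1/2,\label{eq:R1}\\
&\limsup_{u\to0}Q(u^\beta)/Q(u)<1&&\text{for every }0<\beta<1.\label{eq:R2}
\end{align}
The class $\cC(F,\psi)$ consists of all models that have a best arm and satisfy $\alpha(n)=O(\psi(n))$ and $\Prob(X_1^*>x)\sim c\bar F(x)$ as $x\to\infty$, for some $c>0$.
\end{definition}

Regular laws include the exponential, gamma, Weibull and lognormal laws, Gaussian laws conditioned to be positive, and $\bar F(x)=(1+x)^{-\lambda}$ with $\lambda>1$. Every model in $\cC(F,\psi)$ is $\psi$-admissible (Appendix~\ref{app:tails}). Define
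\[
\rho(T)=\int_0^\infty\min\bigl\{T\bar F(x),\ \phi(\bar F(x)),\ \phi(1/T)\bigr\}\,dx,
\qquad
\gamma(T)=\frac{\psi(T)\,Q(\psi(T)/T)}{Q(\phi(1/T))},\qquad T\ge2.
\]

\begin{theorem}[Main theorem]\label{thm:main}
Let $F$ be regular and let $\psi$ be a mixing rate.
\begin{enumerate}
\item[(i)] For every slack function, Algorithm~\ref{alg} satisfies $\E(M_T^*-\cM_T)^+=O(\omega(T)\rho(T))$ on every $\psi$-admissible model with $\Prob(X_1^*>x)=O(\bar F(x))$.
\item[(ii)] Let $(r_T)$ be any positive sequence. There is a policy with $R_T=o(r_T)$ on every model in $\cC(F,\psi)$ if and only if $\rho(T)=o(r_T)$. In particular, strongly vanishing regret is attainable on $\cC(F,\psi)$ if and only if $\rho(T)\to0$.
\item[(iii)] There is a policy with weakly vanishing regret on every model in $\cC(F,\psi)$ if and only if $\gamma(T)\to0$.
\end{enumerate}
In (ii) and (iii), whenever such a policy exists, Algorithm~\ref{alg} with a sufficiently slow slack function is one.
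\end{theorem}

So $\rho$ is the optimal order of the regret on $\cC(F,\psi)$, up to a factor that may grow arbitrarily slowly. The bound in (i) needs no knowledge of $F$ or $\psi$. We now evaluate the two criteria for the tail families of \citet{BLS21}.

\subsection{Exponential-like Arms}

Exponential-like arms correspond to $\bar F(x)=e^{-\lambda x}$. This is the case $\theta=1$ of the next result, and Gaussian tails are the case $\theta=1/2$.

\begin{corollary}\label{cor:exp}
Suppose that $Q(u)\sim c(\log(1/u))^\theta$ as $u\to0$, where $\theta>0$. Then $\rho(T)\asymp\phi(1/T)(\log T)^\theta$. On $\cC(F,\psi)$, vanishing regret is attainable
\begin{itemize}
\item in the strong sense if and only if $\psi(n)=o((\log n)^{-\theta})$;
\item in the weak sense if and only if $\psi(n)=o((\log\log n/\log n)^\theta)$.
\end{itemize}
\end{corollary}

\subsection{Polynomial-like Arms}

\begin{corollary}\label{cor:poly}
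Let $\bar F(x)=(1+x)^{-\lambda}$ with $\lambda>1$, and let $\psi(n)=n^{-a}$ with $a>0$. Then
\[
\rho(T)\asymp
\begin{cases}
T^{1/\lambda-a/(1+a)}&\text{if }a(\lambda-1)>1,\\
\log T&\text{if }a(\lambda-1)=1,\\
T^{(1+a)/\lambda-a}&\text{if }a(\lambda-1)<1.
\end{cases}
\]
On $\cC(F,\psi)$, strongly vanishing regret is attainable if and only if $a(\lambda-1)>1$, and weakly vanishing regret if and only if $a(a+1)(\lambda-1)>1$. In both cases Algorithm~\ref{alg} attains it with every slack function.
\end{corollary}

For $\lambda=2$, for instance, the two conditions are $a>1$ and $a>(\sqrt5-1)/2$. Theorem~\ref{thm:as} holds for all $a>0$, so the expected regret can diverge although the realized shortfall is eventually zero.

The upper bound needs only a moment, with no assumption on the shape of any tail.

\begin{corollary}\label{cor:moment}
Suppose that a model has a best arm with $\E(X_1^*)^p<\infty$, $p>1$, and that $\alpha(n)=O(n^{-a})$ with $a(p-1)>1$. For every slack function, Algorithm~\ref{alg} satisfies
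\[
\E(M_T^*-\cM_T)^+=O\bigl(\omega(T)\,T^{1/p-a/(1+a)}\bigr)\longrightarrow0.
\]
\end{corollary}

\begin{corollary}\label{cor:iid}
Let the arms be independent and i.i.d.\ in time, with laws $F_k$ on $\mathbb R$ that have finite means. Suppose that $\bar F_{i^*}(x)>\bar F_k(x)$ for all $k\ne i^*$ and all large $x$, and that $\E((X_1^*)^+)^p<\infty$ for some $p>1$. Run Algorithm~\ref{alg}, with any slack function, on the positive parts of the rewards. Then $\E\cM_T-\E M_T^*\to0$.
\end{corollary}

\noindent
\textbf{Remark:} Corollary~\ref{cor:iid} covers all the exponential-like and polynomial-like arms of \citet{BLS21}, including those that differ only in their scaling coefficients. It also gives an anytime policy the strong guarantee for polynomial tails that \citet{BRK22} left open for QoMax-SDA.

\section{Muted Arms and the Lower Bound}

The necessity statements in Theorem~\ref{thm:main} hold even if the learner knows the model up to the label of the best arm. Fix a measurable function $f$ with $0\le f(x)\le x/2$. Given a stationary nonnegative process $(Z_t)$, let $\nu_i$ be the model in which arm $i$ pays $Z_t$ and every other arm pays $f(Z_t)$. Write $R_T(\nu_i)$ for the regret in that model.

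\begin{theorem}\label{thm:lower}
Let $F$ be regular, let $\psi$ be a mixing rate, and let $\mathcal T$ be an infinite set of integers $T\ge2$.
\begin{enumerate}
\item[(a)] There are a process $Z$ with $\nu_1,\dots,\nu_K\in\cC(F,\psi)$, horizons $T_1<T_2<\cdots$ in $\mathcal T$, and $c>0$, such that
$\max_iR_{T_j}(\nu_i)\ge c\,\rho(T_j)$ for every $j$ and every policy.
\item[(b)] If $\inf_{T\in\mathcal T}\gamma(T)>0$, the same holds, for another process $Z$, with $\mu_*(T_j)$ in place of $\rho(T_j)$.
\end{enumerate}
\end{theorem}

In these models all arms are occasionally muted for a long time, and the silence ends with one very large reward. If play starts during a silence, the learner has no information about which arm to hold when it ends. Somewhat smaller rewards occur in long runs of equal values, and such runs are too rare to make up for the loss.

\medskip\noindent
\textbf{Remark:} The difficulty does not come from a small gap between the arms, since $\mu_*(n)\ge2\mu_k(n)$ for all $n$ and $k\neq i^*$. We may take $f(x)=x/2$ in the exponential case and $f(x)=\min(x/2,\sqrt x)$ in the polynomial case. All arms are then exponential-like, respectively polynomial-like, and the inferior arms have index $2\lambda$.

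\section{Conclusion}

Vanishing extremal regret does not require independent rewards. For regular tails and regularly varying mixing rates, we found the exact amount of dependence compatible with it, in both the weak and the strong sense. Block-Max reaches both thresholds.

The results are asymptotic, and we have not optimized the constants in the algorithm for short horizons. Two questions remain open. Our benchmark is the best single arm, and under dependence an oracle that switches arms can do better. Also, our hard models mute all arms together, so the thresholds may change if the arms are required to be independent of each other.

\bigskip
\noindent\textbf{\LARGE Appendix}
\appendix

\section{Preliminaries}

\subsection{Mixing Rates}

Regular variation gives $\psi(x)=x^{-a+o(1)}$ as $x\to\infty$. It also gives Potter's bound \citep[Theorem 1.5.6]{BGT87}: for every $\varepsilon>0$,
\begin{equation}\label{eq:potter}
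\psi(x)\le C_\varepsilon(y/x)^{a+\varepsilon}\psi(y),\qquad1\le x\le y.
\end{equation}
By \eqref{eq:phi}, $\ell$ is decreasing, $\phi$ is increasing, and $\phi(u)\to0$ as $u\to0$. Moreover,
\begin{equation}\label{eq:ell}
\ell(1/T)=T^{1-\kappa+o(1)},\qquad \ell(\psi(T)/T)=T,\qquad \phi(1/T)\ge\max\{1/T,\psi(T)\},
\end{equation}
where the last inequality holds because $1\le\ell(1/T)\le T$. The middle identity shows that
\begin{equation}\label{eq:cross}
Tu\le\phi(u)\quad\text{if and only if}\quad u\le\psi(T)/T.
\end{equation}

The next lemma uses the largest-gap method of \citet{DP83}; see also \citet{DL99}. Related deviation rates appear in \citet{Ber87}.

\begin{lemma}\label{lem:dev}
Let $(Y_i)$ be stationary and centered, with $|Y_i|\le1$ and strong mixing coefficients at most $D\psi(n)$. There are an even integer $m$ and a constant $C$, depending only on $D$ and $\psi$, such that for all integers $N\ge1$ and all $\eta>0$,
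\[
\Prob\Bigl(\sup_{r\ge0}\Bigl|\frac1{2^rN}\sum_{2^rN<i\le2^{r+1}N}Y_i\Bigr|>\eta\Bigr)\le C\eta^{-m}\psi(N),
\]
where the supremum is over integers $r$.
\end{lemma}

\begin{proof}
For $m\ge1$ put $A_m=N^{-m}\sum_{1\le i_1\le\dots\le i_m\le N}|\E Y_{i_1}\cdots Y_{i_m}|$, so that $A_1=0$. For $m\ge2$, split each tuple at its first largest gap $g=i_{h+1}-i_h$. Two variables bounded by $1$ have covariance at most four times their strong mixing coefficient in absolute value \citep{Ibr62}. Hence
\[
|\E Y_{i_1}\cdots Y_{i_m}|\le|\E Y_{i_1}\cdots Y_{i_h}|\,|\E Y_{i_{h+1}}\cdots Y_{i_m}|+C\psi(g+1),
\]
which also holds for $g=0$. At most $N(g+1)^{m-2}$ tuples have given $h$ and $g$. Therefore
\begin{equation}\label{eq:rec}
A_m\le\sum_{h=1}^{m-1}A_hA_{m-h}+C_m\zeta_m,\qquad\zeta_m=\frac1N\sum_{g=1}^N(g/N)^{m-2}\psi(g).
\end{equation}
If $m>a+1$, then \eqref{eq:potter} with a small $\varepsilon$ gives $\zeta_m\le C_m\psi(N)$. If $2\le m\le a+1$, then $a\ge1$ and $\psi(g)\le Cg^{-1/2}$, so $\zeta_m\le CN^{-1/2}\le CN^{-m/(2a+2)}$. Induction in \eqref{eq:rec} now gives
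\[
A_m\le C_m\bigl(\psi(N)+N^{-m/(2a+2)}\bigr)\qquad\text{for all }m.
\]

Fix an even $m>a(2a+2)$, and let $V_l=(N^{-1}\sum_{(l-1)N<i\le lN}Y_i)^m$. This sequence is stationary and nonnegative, and $\E V_1\le m!A_m\le C\psi(N)$. By Jensen's inequality, the $m$th power of the $r$th average in the statement is at most
\[
2^{-r}\sum_{2^r<l\le2^{r+1}}V_l\le2V^*,\qquad V^*=\sup_{n\ge1}\frac1n\sum_{l\le n}V_l.
\]
The maximal ergodic inequality states that $\Prob(V^*>y)\le\E V_1/y$ for $y>0$ \citep[Section 1.2]{Kre85}. Take $y=\eta^m/2$.
\end{proof}

\subsection{Exceedances}

The first lemma rests on a classical shift argument, as in \citet{Kac47}. See \citet{SaSh13} for general results on such random locations.

\begin{lemma}\label{lem:last}
Fix $x$ and $T$. Let $\tau$ be the last time $s\le T$ with $X_s^*>x$, and put $\tau=0$ if there is none. For all $e_1\ge\dots\ge e_T\ge0$,
\[
\sum_{s=1}^Te_s\Prob(\tau=s)\le\frac{\Prob(M_T^*>x)}T\sum_{s=1}^Te_s.
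\]
\end{lemma}

\begin{proof}
By stationarity, $\Prob(\tau=s)=\Prob(X_1^*>x,\,X_2^*\le x,\dots,X_{T-s+1}^*\le x)$. These probabilities are nondecreasing in $s$ and sum to $\Prob(M_T^*>x)$. Apply Chebyshev's sum inequality.
\end{proof}

\begin{lemma}\label{lem:hit}
Suppose that $\alpha(n)=O(\psi(n))$. For every $T\ge1$ and every Borel set $B$ with $q=\Prob(X_1^*\in B)>0$,
\[
\Prob(X_t^*\notin B\text{ for all }t\le T)\le C\phi(1/T)/q,
\]
where $C$ does not depend on $B$.
\end{lemma}

\begin{proof}
Put $n=\lceil\ell(1/T)\rceil$. Let $p_r$ be the probability that $X^*$ avoids $B$ at the first $r$ of the times $1,1+n,1+2n,\dots$. Then $p_1=1-q$ and $p_{r+1}\le(1-q)p_r+\alpha(n)$. Thus $p_r\le(1-q)^r+\alpha(n)/q\le(1/r+\alpha(n))/q$. Take $r=\lceil T/n\rceil$, and note that $1/r\le n/T\le2\phi(1/T)$ and $\alpha(n)\le C\phi(1/T)$.
\end{proof}

\subsection{Regular Tails}\label{app:tails}

Let $F$ be regular and put $H(u)=\int_0^uQ(v)\,dv$. By Fubini's theorem and \eqref{eq:R1},
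\begin{equation}\label{eq:H}
uQ(u)\le H(u)=\int_0^\infty\min\{\bar F(x),u\}\,dx\le CuQ(u),\qquad u\le1/2.
\end{equation}
Since $H'=Q$, the function $H(u)u^{-1/C}$ is nondecreasing on $(0,1/2]$. Hence $Q(u)=O(u^{1/C-1})$, and $F$ has a finite moment of some order $p>1$. Also, \eqref{eq:H} gives
\begin{equation}\label{eq:doubling}
Q(u)\le H(Du)/u\le CD\,Q(Du)\qquad\text{if }D\ge1\text{ and }Du\le1/2,
\end{equation}
and
\begin{equation}\label{eq:rho0}
\rho_0(T):=\int_0^\infty\min\{T\bar F(x),\psi(T)\}\,dx\asymp\psi(T)Q(\psi(T)/T)=\gamma(T)\,Q(\phi(1/T)).
\end{equation}
Finally, by \eqref{eq:cross},
\begin{equation}\label{eq:split}
\rho(T)=\phi(1/T)Q(1/T)+\int_{Q(1/T)}^{Q(\psi(T)/T)}\phi(\bar F(x))\,dx+T\int_{Q(\psi(T)/T)}^\infty\bar F(x)\,dx.
\end{equation}

\section{Proofs of Main Results}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:leader}}]
Let $\Delta=\min_{k\ne i^*}(\mu_*(n_0)-\mu_k(n_0))>0$. Choose $j_1$ such that every epoch $j\ge j_1$ contains probes and $w=w_j$ satisfies
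\[
w\ge n_0,\qquad10/w<\Delta,\qquad w\,\E(X_1^*-2^w)^+\le1/w.
\]
This is possible because $w_j\to\infty$ and $\E(X_1^*-h)^+\le h^{1-p}\E(X_1^*)^p$.

For $j\ge j_1$, define $\overline W_{k,j}(n)$ like $W_{k,j}(n)$, but with the average taken over all blocks of epoch $j$. Its mean is $\E\min\{2^w,M_n^{(k)}\}$. This is at most $\mu_k(n)$, and for $k=i^*$ and $n\le w$ it is at least $\mu_*(n)-1/w$. Call the epoch \textit{good} if, for all $k$ and all $n\le w$,
\begin{equation}\label{eq:good}
|W_{k,j}(n)-\overline W_{k,j}(n)|\le1/w\qquad\text{and}\qquad|\overline W_{k,j}(n)-\E\overline W_{k,j}(n)|\le1/w.
\end{equation}
In a good epoch, for $k\ne i^*$ and $n\le w$,
\[
W_{i^*,j}(n)-W_{k,j}(n)\ge\mu_*(n)-\mu_k(n)-5/w.
\]
So $i^*$ wins at length $n_0$, and no other arm wins at any length $n\ge n_0$. A good epoch therefore ends with $i^*$ as the leader.

By enlarging $C$ we may assume that $J=\lfloor\log_2t\rfloor-1\ge j_1$. If $L_s\ne i^*$ for some $t<s\le T$, then some epoch $j\ge J$ with $2^j\le T$ is not good. We bound the probability of the two possible failures in \eqref{eq:good}.

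Given the rewards, $W_{k,j}(n)$ is the mean of a sample of size $B_j$, drawn without replacement from a population in $[0,2^w]$ with mean $\overline W_{k,j}(n)$. By \citet[Theorems 2 and 4]{Hoe63}, a deviation larger than $1/w$ has probability at most $2\exp(-2B_j/(w2^w)^2)=2e^{-2(j+1)^2}$. Hence the first condition fails in some epoch $j\ge J$ with probability at most
\[
\sum_{j\ge J}2Kw_je^{-2(j+1)^2}\le C\psi(2^J).
\]

For the second condition, group the epochs $j\ge J$ with $2^j\le T$ by the value $w$ of $w_j$. Every such value satisfies $2^{w^2}\le\omega(T)$. Fix $w$, $k$ and $n\le w$, and put
\[
\xi_i=\min\Bigl\{2^w,\max_{(i-1)w<s\le(i-1)w+n}X_s^{(k)}\Bigr\},\qquad Y_i=2^{-w}(\xi_i-\E\xi_i).
\]
The sequence $(Y_i)$ is stationary, centered and bounded by $1$. Its mixing coefficient at lag $g$ is at most $\alpha((g-1)w+1)\le\alpha(g)$. Let $j'$ be the first epoch of the group, and let $N=2^{j'}/w$, which is an integer. Epoch $j'+r$ consists of the blocks $2^rN<i\le2^{r+1}N$. By Lemma~\ref{lem:dev} and \eqref{eq:potter}, the second condition fails for this pair $(k,n)$ somewhere in the group with probability at most
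\[
C(w2^w)^m\psi(N)\le C(w2^w)^mw^{a+1}\psi(2^J).
\]
The constants do not depend on $w$, $k$ or $n$. Summing over these, and using $1\le\omega(T)2^{-w^2}$, gives at most
\[
C\omega(T)\psi(2^J)\sum_{w\ge1}w^{m+a+2}2^{mw-w^2}\le C\omega(T)\psi(2^J).
\]
Since $t/4<2^J\le t$, we have $\psi(2^J)\le C\psi(t)$, which completes the proof.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:level}}]
We may assume that $G>0$. Let $\tau$ be as in Lemma~\ref{lem:last}, and fix a real $t\ge1$. If $\cM_T\le x<M_T^*$, then $\tau\ge1$ and $I_\tau\ne i^*$. Hence one of three things happens: $1\le\tau\le t$, or $\tau$ is a probe time, or $\tau>t$ and $L_\tau\ne i^*$.

The first event has probability at most $Gt/T$, by Lemma~\ref{lem:last} with $e_s=\one(s\le t)$. The probe times are independent of $\tau$. So by \eqref{eq:probe} and Lemma~\ref{lem:last} with $e_s=C\log^3(T+1)/s$, the second event has probability at most $CG\log^4(T+1)/T$. The third event is contained in $\{\tau\ge1\}$ and in the event of Theorem~\ref{thm:leader}. Thus
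\begin{equation}\label{eq:three}
\Prob(\cM_T\le x<M_T^*)\le G\,\frac{t+C\log^4(T+1)}T+\min\{G,\ C\omega(T)\psi(t)\}.
\end{equation}
Take $t=\ell(G/T)$, so that $Gt/T=\psi(t)=\phi(G/T)$. By \eqref{eq:ell}, $\log^4(T+1)\le C\ell(1/T)\le Ct$. The right side of \eqref{eq:three} is therefore at most $C\omega(T)\phi(G/T)$. The left side is also at most $G$.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:as}}]
By Theorem~\ref{thm:leader}, the leader is wrong in epoch $j$ with probability at most $C(j+3)2^{-aj}$. By the Borel--Cantelli lemma, almost surely $L_t=i^*$ for all large $t$.

Call $t\ge3$ a record time if $X_t^*>M_{t-1}^*$. Let $u=(t-1)^{-\kappa/2}$, and choose $x$ with $\Prob(X_1^*>x)\le u\le\Prob(X_1^*\ge x)$. A record at time $t$ requires $X_t^*>x$ or $M_{t-1}^*<x$. By Lemma~\ref{lem:hit}, its probability is at most $u+C(t-1)^{-\kappa}/u\le Ct^{-\kappa/2}$. The probe times are independent of the rewards. So by \eqref{eq:probe}, the expected number of record times that are probe times is at most
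\[
C\sum_tt^{-1-\kappa/2}\log^3(t+1)<\infty.
\]
Hence, almost surely, the algorithm pulls $i^*$ at all but finitely many record times.

Since the support is unbounded, Lemma~\ref{lem:hit} shows that $M_T^*\to\infty$ almost surely, so there are infinitely many record times. For all large $T$, the value $M_T^*$ is therefore a record that the algorithm has collected.
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:lower}}]
The process $Z$ is a Poisson moving maximum, similar to the storm model of \citet{Smi90}, to which we add muted periods. Parts (a) and (b) differ only in the choice of the numbers $v_j$ in Step 2.

\medskip\noindent
\textit{Step 1: lengths of the silences.} For an integer $T\ge2$ and $0\le u\le1$, put
\[
\Lambda_T(u)=\min\Bigl\{Tu,\ \min_{1\le n\le T}\bigl(nu+\psi(n)\bigr)\Bigr\},
\]
where $n$ runs over integers. This function is concave and piecewise linear, and $\Lambda_T(0)=0$. Its right derivative $d_T$ is nonincreasing, with values in $\{1,\dots,T\}$. We claim that
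\begin{equation}\label{eq:Lambda}
\min\{Tu,\phi(u)\}\le\Lambda_T(u)\le3\phi(u).
\end{equation}
For the lower bound, note that $nu\ge\phi(u)$ if $n\ge\ell(u)$, and $\psi(n)\ge\phi(u)$ otherwise. For the upper bound, take $n=\lceil\ell(u)\rceil$ if $\ell(u)\le T$, and use $Tu\le\phi(u)$ otherwise.

For an integer $n\ge1$, the set $\{d_T>n\}$ is an interval with endpoints $0$ and some $v\ge0$, and it is empty if $n\ge T$. Hence
\begin{equation}\label{eq:legendre}
\int_0^1(d_T(u)-n)^+\,du=\Lambda_T(v)-nv\le\psi(n)\,\one(n<T).
\end{equation}

\noindent
\textit{Step 2: the horizons.} By \eqref{eq:ell}, $\phi(1/T)\ge T^{-(1+\kappa)/2}$ for large $T$. So by \eqref{eq:R2} there is $\eta\in(0,1/2]$ such that, for all large $T$,
\begin{equation}\label{eq:sep}
Q(\phi(1/T))\le(1-\eta)Q(1/T).
\end{equation}
Put $T_0=1$ and $\delta_0=1/2$. For $j\ge1$, choose $T_j>T_{j-1}$ in $\mathcal T$ so large that \eqref{eq:sep} holds and
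\begin{equation}\label{eq:sparse}
q_j:=\phi(1/T_j)\le\min\{\delta_{j-1},\ 2^{-j}\psi(T_{j-1})\}.
\end{equation}
Let $v_j=1/T_j$ in part (a), and $v_j=\psi(T_j)/T_j$ in part (b). In both cases $v_j\le1/T_j\le q_j$. Choose $0<\delta_j<v_j$ so small that $S_j=(\delta_j,v_j]$ satisfies
\begin{equation}\label{eq:band}
\int_{S_j}d_{T_j}(u)Q(u)\,du\ge\frac12\int_0^{v_j}d_{T_j}(u)Q(u)\,du=\frac12\int_0^\infty\Lambda_{T_j}\bigl(\min\{v_j,\bar F(x)\}\bigr)\,dx.
\end{equation}
The equality is Fubini's theorem. The sets $S_j$ are disjoint, and their union $S$ satisfies $S\cap(0,q_j]\subset(0,v_j]$.

\medskip\noindent
\textit{Step 3: the process.} For $u\in(0,1)$, define two positive integers by
\[
(d(u),b(u))=
\begin{cases}
(d_{T_j}(u),\ 1)&\text{if }u\in S_j,\\
(1,\ \lceil\psi^{-1}(u)\rceil)&\text{if }u\notin S.
\end{cases}
\]
Let $\Pi$ be a Poisson process on $\mathbb Z\times(0,1)$ whose mean measure $\mm$ is the product of counting measure and $du/b(u)$. A point $(s,u)$ \textit{mutes} the times $t$ with $s-d(u)<t<s$, and is \textit{active} at the times $t$ with $s\le t<s+b(u)$. These times together form its \textit{range}, an interval of $d(u)+b(u)-1$ integers. We call $u$ its \textit{mark}.

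Put $Z_t=0$ if some point of $\Pi$ mutes $t$, or if none is active at $t$. Otherwise let $Z_t$ be the largest value of $Q(u)$ over the points active at $t$. The process $Z$ is stationary.

By \eqref{eq:Lambda} and \eqref{eq:sparse}, the points that mute a given time have total mass
\[
m_0=\int_S(d(u)-1)\,du\le\sum_j\Lambda_{T_j}(v_j)\le3\sum_jq_j\le3.
\]
The points that are active at that time and have mark less than $q$ form a disjoint set, of mass $q$. Therefore
\[
\Prob(Z_t>x)=e^{-m_0}\bigl(1-e^{-\bar F(x)}\bigr)\sim e^{-m_0}\bar F(x).
\]

\noindent
\textit{Step 4: mixing.} The points whose range contains both $0$ and $n\ge1$ have mass
\[
m_n=\sum_j\int_{S_j}(d_{T_j}(u)-n)^+\,du+\int_{(0,1)\setminus S}\frac{(b(u)-n)^+}{b(u)}\,du.
\]
The last integral is at most $\psi(n)$, because $b(u)>n$ implies $u<\psi(n)$. By \eqref{eq:legendre}, the terms of the sum with $T_j\le n$ vanish, and the first term with $T_j>n$ is at most $\psi(n)$. Each later term has $T_{j-1}>n$, so it is at most $\Lambda_{T_j}(v_j)\le3q_j\le3\cdot2^{-j}\psi(n)$. Hence $m_n\le5\psi(n)$.

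Let $A\in\sigma(Z_t,t\le0)$ and $B\in\sigma(Z_t,t\ge n)$. Let $A'$ and $B'$ be the same events, computed after deleting the points whose range contains both $0$ and $n$. They depend on disjoint parts of $\Pi$, so they are independent. The probability that any point is deleted is at most $m_n$. Thus
\[
|\Prob(A\cap B)-\Prob(A)\Prob(B)|\le3m_n\le15\psi(n).
\]
In the model $\nu_i$ we also have $\mu_k(n)\le\mu_i(n)/2<\mu_i(n)$ for $k\ne i$. So $\nu_i\in\cC(F,\psi)$, and its best arm is $i$.

\medskip\noindent
\textit{Step 5: the regret.} Fix $j$ and write $T=T_j$. For $q\le q_j$, let $\mathcal A(q)$ be the set of points with mark at most $q$ that are active at some time in $[1,T]$. If $u\le q_j$ and $u\notin S$, then $b(u)\ge\psi^{-1}(q_j)=\ell(1/T)=Tq_j$. Hence
\begin{equation}\label{eq:active}
\mm(\mathcal A(q))=\int_0^q\frac{T+b(u)-1}{b(u)}\,du\le q+T\min\{q,v_j\}+\frac q{q_j}\le T\min\{q,v_j\}+\frac{2q}{q_j}.
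\end{equation}
In particular, $\mm(\mathcal A(q_j))\le3$.

For $1\le s\le T$, let $\mathcal D_s$ be the union of $\mathcal A(q_j)$ and the set of points that mute $s$. Then $\mm(\mathcal D_s)\le6$. Let $E_s$ be the event that $\Pi$ contains a point $(s,u)$ with $u\in S_j$ and $d(u)\ge s$, and no other point of $\mathcal D_s$. Such a point lies in $\mathcal D_s$, so it is unique. On $E_s$ we have, by \eqref{eq:sep} and $u\le1/T$,
\begin{equation}\label{eq:onE}
Z_1=\dots=Z_{s-1}=0,\qquad Z_s=Q(u)>0,\qquad Z_t\le Q(q_j)\le(1-\eta)Z_s\quad(s<t\le T).
\end{equation}
In particular, the events $E_1,\dots,E_T$ are disjoint.

The Mecke formula \citep[Theorem 4.1]{LP17} gives, for $h\ge0$ and any set $\mathcal D$ of finite mass,
\[
\E\sum_{z\in\Pi}h(z)\,\one\bigl((\Pi\setminus\{z\})\cap\mathcal D=\emptyset\bigr)=e^{-\mm(\mathcal D)}\int h\,d\mm.
\]
Since $d(u)\in\{1,\dots,T\}$ on $S_j$, it follows that
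\begin{equation}\label{eq:mecke}
\sum_{s=1}^T\E[Z_s\one_{E_s}]\ge e^{-6}\sum_{s=1}^T\int_{S_j}\one(d(u)\ge s)Q(u)\,du=e^{-6}\int_{S_j}d_T(u)Q(u)\,du.
\end{equation}

Now fix a policy. Let $I_s^0$ be the arm it pulls at time $s$ if all earlier rewards are zero. This is a function of the seed alone. It is independent of $\Pi$ and is the same in all $K$ models. On $E_s$ we have $I_s=I_s^0$, because $f(0)=0$.

In the model $\nu_i$ we always have $\cM_T\le M_T^*$. On $E_s\cap\{I_s^0\ne i\}$, the bounds \eqref{eq:onE} and $f(Z_s)\le Z_s/2$ give $M_T^*-\cM_T\ge\eta Z_s$. Thus
\[
R_T(\nu_i)\ge\eta\sum_{s=1}^T\Prob(I_s^0\ne i)\,\E[Z_s\one_{E_s}].
\]
The average of $\Prob(I_s^0\ne i)$ over $i$ is $1-1/K\ge1/2$. Together with \eqref{eq:mecke} and \eqref{eq:band}, this gives
\begin{equation}\label{eq:LB}
\max_iR_T(\nu_i)\ge\frac{\eta e^{-6}}4\int_0^\infty\Lambda_T\bigl(\min\{v_j,\bar F(x)\}\bigr)\,dx.
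\end{equation}

\noindent
\textit{Step 6: conclusion.} In part (a) we have $v_j=1/T$. By \eqref{eq:Lambda}, the integrand in \eqref{eq:LB} is at least $\min\{T\bar F(x),\phi(\bar F(x)),\phi(1/T)\}$. This proves (a).

In part (b) we have $v_j=\psi(T)/T$. By \eqref{eq:Lambda} and \eqref{eq:cross}, the integral in \eqref{eq:LB} is at least $\rho_0(T)$. For $x\ge Q(q_j)$, the event $\{M_T^*>x\}$ requires a point in $\mathcal A(\bar F(x))$. So \eqref{eq:active} and \eqref{eq:H} give
\[
\mu_*(T)\le Q(q_j)+\rho_0(T)+\frac2{q_j}\int_{Q(q_j)}^\infty\bar F(x)\,dx\le\rho_0(T)+CQ(q_j).
\]
Since $\gamma$ is bounded away from zero on $\mathcal T$, \eqref{eq:rho0} gives $Q(q_j)\le C\rho_0(T)$. Hence $\mu_*(T)\le C\rho_0(T)$, which proves (b).
\end{proof}

\begin{proof}[\textbf{Proof of Theorem~\ref{thm:main}}]
(i) Since $\bar F$ is positive and decreasing, there is $D\ge1$ with $\Prob(X_1^*>x)\le D\bar F(x)$ for all $x\ge0$. Put $y=\min\{1,T\bar F(x)\}$, so that $G=\Prob(M_T^*>x)\le Dy$. The function $\phi$ is increasing and $\phi(u)/u$ is decreasing, so $\phi(G/T)\le D\phi(y/T)$. Hence
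\[
\min\{G,\phi(G/T)\}\le D\min\{y,\phi(y/T)\}=D\min\{T\bar F(x),\phi(\bar F(x)),\phi(1/T)\}.
\]
Now integrate the bound of Theorem~\ref{thm:level} over $x$.

\medskip
(ii) For every positive sequence $\varepsilon_T\to0$ there is a slack function with $\omega(T)\varepsilon_T\to0$. One choice is
\[
\omega(t)=\max\Bigl\{2,\ \min\Bigl\{2+\log_2t,\ \inf_{T\ge t}\varepsilon_T^{-1/2}\Bigr\}\Bigr\}.
\]
If $\rho(T)=o(r_T)$, apply this with $\varepsilon_T=\rho(T)/r_T$ and use (i).

Otherwise $\rho(T)/r_T$ is bounded away from zero on an infinite set $\mathcal T$. Take the models of Theorem~\ref{thm:lower}(a). For any policy, even one that depends on the horizon, some fixed $i$ satisfies $R_{T_j}(\nu_i)\ge c\,r_{T_j}$ for infinitely many $j$.

\medskip
(iii) If $\gamma(T)$ does not tend to $0$, the same argument with Theorem~\ref{thm:lower}(b) rules out weakly vanishing regret.

Suppose that $\gamma(T)\to0$, and choose a slack function with $\omega(T)^{a+2}\gamma(T)\to0$. Fix a model in $\cC(F,\psi)$. It satisfies $c\bar F(x)\le\Prob(X_1^*>x)\le C\bar F(x)$ for all $x\ge0$. For large $T$, apply \eqref{eq:three} with $t=T/\omega(T)$. By \eqref{eq:potter}, $\psi(t)\le C\omega(T)^{a+1}\psi(T)$. Integrating over $x$ gives
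\begin{equation}\label{eq:weak}
\E(M_T^*-\cM_T)^+\le o(1)\,\mu_*(T)+C\omega(T)^{a+2}\rho_0(T).
\end{equation}
By Lemma~\ref{lem:hit}, there is a constant $D\ge1$ such that $\Prob\bigl(M_T^*\le Q(D\phi(1/T))\bigr)\le1/2$ for large $T$. With \eqref{eq:doubling}, this gives $\mu_*(T)\ge c\,Q(\phi(1/T))$. By \eqref{eq:rho0}, we then have $\rho_0(T)\le C\gamma(T)\mu_*(T)$. So the right side of \eqref{eq:weak} is $o(\mu_*(T))$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:exp}}]
Conditions \eqref{eq:R1} and \eqref{eq:R2} follow directly from the form of $Q$. We have $Q(\psi(T)/T)\asymp Q(1/T)\asymp(\log T)^\theta$. The first term in \eqref{eq:split} is thus of order $\phi(1/T)(\log T)^\theta$. The second is at most $\phi(1/T)Q(\psi(T)/T)$. By \eqref{eq:H}, the third is at most $C\psi(T)Q(\psi(T)/T)$, and $\psi(T)\le\phi(1/T)$. This proves the formula for $\rho$.

Put $z=\ell(1/T)$. By \eqref{eq:ell}, $\rho(T)\asymp\psi(z)(\log z)^\theta$. As $T$ runs over $[1,\infty)$, so does $z$, and monotonicity lets us pass between real and integer arguments. Hence $\rho(T)\to0$ if and only if $\psi(n)(\log n)^\theta\to0$.

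For the weak sense, note that
\[
\gamma(T)\asymp\psi(T)\Bigl(\frac{\log T}{\log(1/\phi(1/T))}\Bigr)^\theta.
\]
If $\psi(n)=o((\log\log n/\log n)^\theta)$, then $\phi(1/T)=\psi(z)\le(\log T)^{-\theta/2}$ for large $T$, and so $\gamma(T)\to0$. Otherwise $\psi(T)\ge c(\log\log T/\log T)^\theta$ for infinitely many $T$. For all large such $T$ we have $\phi(1/T)\ge\psi(T)\ge(\log T)^{-\theta}$, so $\gamma(T)$ stays bounded away from zero along them. Theorem~\ref{thm:main} now gives both claims.
\end{proof}

\begin{proof}[\textbf{Proof of Corollaries~\ref{cor:poly} and~\ref{cor:moment}}]
Here $\phi(u)=u^\kappa$ and $Q(u)=u^{-1/\lambda}-1$. The three terms in \eqref{eq:split} are of orders
\[
T^{1/\lambda-\kappa},\qquad\int_{T^{1/\lambda}}^{T^{(1+a)/\lambda}}y^{-\lambda\kappa}\,dy,\qquad T^{(1+a)(1/\lambda-\kappa)}.
\]
Since $\lambda\kappa-1$ has the sign of $a(\lambda-1)-1$, the formula for $\rho$ follows. Also,
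\[
\gamma(T)\asymp T^{(1+a-a\lambda-\kappa)/\lambda},\qquad1+a-a\lambda-\kappa=\frac{1-a(a+1)(\lambda-1)}{1+a}.
\]
The two criteria now follow from Theorem~\ref{thm:main}. When $\rho$ or $\gamma$ tends to zero, it does so polynomially, whereas $\omega(T)\le2+\log_2T$. So every slack function satisfies the conditions used in the proof of that theorem.

For Corollary~\ref{cor:moment}, Markov's inequality gives $\Prob(X_1^*>x)=O((1+x)^{-p})$. Apply Theorem~\ref{thm:main}(i) with $\lambda=p$.
\end{proof}

\begin{proof}[\textbf{Proof of Corollary~\ref{cor:iid}}]
Write $F_*=F_{i^*}$. Choose $x_0\ge0$ such that $F_*(x_0)>0$ and $F_k>F_*$ on $[x_0,\infty)$ for all $k\ne i^*$. For the positive parts of the rewards,
\[
\mu_*(n)-\mu_k(n)=\int_0^\infty(F_k^n-F_*^n)\,dx\ge F_*(x_0)^{n-1}\Bigl(n\int_{x_0}^\infty(F_k-F_*)\,dx-x_0\Bigr).
\]
This is positive for large $n$, so \eqref{eq:best} holds. Since $\alpha\equiv0$, Corollary~\ref{cor:moment} applies with any $a>1/(p-1)$. It gives $\E((M_T^*)^+-\cM_T^+)^+\to0$.

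Theorem~\ref{thm:level} with $x=0$ gives $\Prob(\cM_T\le0)\le F_*(0)^T+C\omega(T)T^{-\kappa}\to0$. The negative part of $\cM_T$ is at most $|X_1^{(1)}|$, so its mean tends to zero. Hence $\limsup_T(\E M_T^*-\E\cM_T)\le0$.

For the reverse inequality, successive conditioning shows that $\Prob(\cM_T\le x)\ge F_*(x)^T$ for $x\ge x_0$. Therefore
\[
\E\cM_T\le\E\max\{\cM_T,x_0\}\le\E\max\{M_T^*,x_0\}=\E M_T^*+o(1),
\]
where the last step uses dominated convergence and $M_T^*\to\infty$.
\end{proof}

\end{document}
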